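# Three-Point Method with a Sigmoid Oracle That Is Answered by a New User at Every Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the average of users' $G$-Lipschitz losses over a ball of radius $R$ in $\mathbb R^n$, assuming that this average is convex. Each user is seen once and chooses from short menus of points by the logit rule, with a common known temperature $\tau>0$. In two settings, we find the optimal dependence of the number of users on the accuracy $\varepsilon$.

In the first setting, individual losses may be non-convex, and a user answers $k$ menus of at most $m$ points, with repetitions allowed. For all sufficiently small $\varepsilon$, the optimal number of users lies between constant multiples of $n^{1-1/r}(GR/\varepsilon)^{2+2/r}$ and $n(GR/\varepsilon)^{2+2/r}$. Here $r=r(m,k)$ is the order of a quadrature rule whose nodes are Farey fractions. With one choice per user, the exponent is $3,\ 5/2,\ 7/3,\ 11/5$ for $m=2,3,4,5$.

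In the second setting, every loss is convex. One three-point choice per user then gives the optimal rate $\varepsilon^{-2}$ up to logarithms, with polynomial dependence on $n$. This remains true when the sigmoid contains unknown noise that has a bounded first moment and is independent of the current user and query randomization.

Errors of the oracle are essential. Under the existing sigmoid three-point rule, in which nobody moves to a worse point, no finite number of users guarantees small error.

**Keywords:** zero-order optimization · stochastic three-point method · human feedback · heterogeneous users · lower bounds

## 1 Introduction

The stochastic three-point method (STP) of Bergou et al. (2020) asks only which of $x$, $x+hs$ and $x-hs$ is best. A person can answer such a question. With this application in mind, Anonymous (n.d.) studied STP when the best point is accepted with a sigmoid probability, perturbed by random and deterministic noise. In that model all answers come from a single function, and the sigmoid changes only the constants in the rates.

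A feedback system usually collects its answers from many people who disagree and who answer only a few questions each. The natural objective is then their average loss. We ask how many people are needed to minimize it.

For a single function, much is known. Jamieson et al. (2012) and Kumagai (2017) treat noisy comparisons, and Richtárik & Mahran (2026) obtain near-optimal smooth convex rates from exact ones. Chayti et al. (2026) recover a difference of values by repeating one comparison. With such differences, bandit methods give the rate $\varepsilon^{-2}$ up to logarithms (Agarwal et al., 2011). This approach fails for a population, because an average of sigmoids does not determine the average of their arguments.

For a population, exact comparisons do not identify the minimizer (Saha et al., 2021). On a finite set of alternatives, neither does one sigmoid comparison per user (Gölz et al., 2025), and Aiyer & Shao (2026) study how many repetitions are needed there. Choices among three alternatives are known to help in identifying heterogeneous preferences (Cherapanamjeri et al., 2025).

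In a continuous domain one can compare nearby points, where the sigmoid is almost linear. This idea underlies the identification result of Fox et al. (2012) and the work closest to ours, Chen et al. (2026). The latter shows that smooth comparisons reveal a multiple of the mean gradient, and finds the optimal cost of estimating it at a prescribed point. The usual application of such an estimator to a nonsmooth convex problem, with smoothing radius of order $\varepsilon$, needs order $\varepsilon^{-4}$ users. By contrast, two exact values of each convex loss give $O(nG^2R^2/\varepsilon^2)$ (Duchi et al., 2015; Shamir, 2017).

### 1.1 Contributions

**The exponent for every menu size.** Suppose that only the average loss is convex and that there is no additional noise. For fixed $n,G,R,\tau$, the optimal number of users is $\Theta(\varepsilon^{-2-2/r(m,k)})$ as $\varepsilon\to0$ (Theorem 8). Allowing a third point lowers the exponent from $3$ to $5/2$. Asking each user a second pairwise question does not lower it.

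**The optimal rate for convex users.** If all losses are convex, one answer to the STP menu per user gives $\tilde O(\varepsilon^{-2})$ for every $\tau>0$, under the noise of Assumption 3 (Theorem 9). If $\tau/(GR)$ is below an inverse polynomial in $n$ and $\log(GR/\varepsilon)$, the bound is $\tilde O(nG^2R^2/\varepsilon^2)$. This is the rate available with exact values, and for $\varepsilon\le GR/(32\sqrt n)$ it is also optimal in $n$, up to logarithms.

**The role of errors.** If each user applies the rule of Anonymous (n.d.), accuracy $\min\{GR,\tau\}/16$ cannot be guaranteed with any finite number of users, even convex ones (Proposition 10).

## 2 Problem statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $\Pi_K$ for the projection onto $K$. The second difference of a function $g$ is
$$D_g(x,d)=g(x+d)+g(x-d)-2g(x).$$
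If $g$ is convex, then $0\le D_g(x,\theta d)\le|\theta|D_g(x,d)$ for $|\theta|\le1$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $m,k,B$ introduced below.

### 2.2 Assumptions

A user is a random loss $F:\mathbb R^n\to\mathbb R$, defined up to an additive constant. The problem is
$$\min_{x\in X}f(x),\qquad f=\mathbb E F,\qquad X=R\,\mathbb B. \tag{1}$$
Let $x^*$ be a minimizer and $f^*=f(x^*)$.

**Assumption 1.** Almost surely $F$ is $G$-Lipschitz, and $f$ is convex on $X$.

The next assumption is used only where stated.

**Assumption 2.** Almost surely $F$ is convex.

### 2.3 The model

Independent users arrive one after another. Each is shown at most $k\ge1$ adaptively chosen menus and then leaves. A menu is a list $(x_1,\dots,x_d)$ of points of $X$, not necessarily distinct, with $2\le d\le m$. The user selects position $i$ with probability
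$$\frac{\exp(-F(x_i)/\tau+\Delta\mathbb 1_{i=1})}{\sum_j\exp(-F(x_j)/\tau+\Delta\mathbb 1_{j=1})}. \tag{2}$$
Given $F$ and $\Delta$, the answers are independent.

For a pair and $\tau=1$, the probability of leaving $x_1$ is $(1+e^{F(x_2)-F(x_1)+\Delta})^{-1}$. This is the sigmoid of Anonymous (n.d.). Here it also applies when $x_2$ is worse, and the method need not move to the selected point. Unless stated otherwise, $\Delta=0$.

**Assumption 3.** Conditionally on the past, the noise $\Delta_t$ of the $t$-th user is independent of that user's loss and of the random numbers drawn by the method for that user. Moreover, $\mathbb E[|\Delta_t|\mid\text{past}]\le B$.

This covers a sum of centered random noise of bounded variance and a bounded deterministic term. The law of the noise is unknown and may change with $t$.

A method knows $G,R,\tau,B$. It *reaches accuracy $\varepsilon$ with $T$ users* if it uses at most $T$ users and, on every admissible instance, returns $\hat x\in X$ with $\mathbb P(f(\hat x)-f^*\le\varepsilon)\ge3/4$.

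## 3 Two ways of querying the oracle

### 3.1 Menus with repeated points

Suppose that a fraction $p$ of a menu consists of copies of $x$ and the rest consists of copies of $y$. The possible values of $p$ are the interior Farey fractions
$$Q=\{a/d:\ 1\le a<d\le m\}.$$
Put $W(q)=\prod_{p\in Q}(q-p)^k$ and define
$$r=r(m,k)=\min\Big\{\deg P:\ P\text{ is a polynomial divisible by }W,\ \int_0^1P(q)\,dq\ne0\Big\}. \tag{3}$$

**Lemma 4.** Let $\Delta=0$ and $x,y\in X$. The answers of one user to at most $k$ menus, each made of at most $m$ copies of $x$ and $y$, yield a statistic $Z(x,y)$ with $|Z|\le C$ and
$$\big|\mathbb E[Z\mid F]-u\big|\le C|u|^{r+1},\qquad u=\frac{F(y)-F(x)}\tau.$$

For example, let $m=3$ and $k=1$, and let $P_p$ be the probability that a copy of $x$ is selected. The lemma then rests on the expansion
$$\tfrac{27}4\big(P_{1/3}+P_{2/3}-1\big)-8\big(P_{1/2}-\tfrac12\big)=u+O(u^5).$$

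**Lemma 5.** If $k$ is even, then $r=k|Q|$. If $k$ is odd, then $k|Q|+1\le r\le\ell-1$, where $\ell$ is the least prime greater than $k|Q|+1$. Moreover, $r(2,k)=2\lceil k/2\rceil$, and
$$r(m,1)=2,\,4,\,6,\,10,\,12,\,18,\,22,\,28\qquad\text{for }m=2,\dots,9.$$

Both lemmas are proved in Appendix A.1.

### 3.2 The three-point menu with noise

For convex users we remove the nonlinearity by extrapolating in the step length, in the spirit of the kernel estimators of Polyak & Tsybakov (1990).

Fix an integer $N\ge1$ and put $\theta_j=(2j-1)\pi/(2N)$ for $j=1,\dots,2N$. Draw $J$ with $\mathbb P(J=j)=(2N\sin(\theta_j/2))^{-2}$. By the interpolation formula of Riesz (1914), these probabilities sum to one, and
$$P'(0)=N\,\mathbb E\big[(-1)^{J+1}P(\sin\theta_J)\big]\quad\text{for every polynomial }P\text{ of degree at most }N. \tag{4}$$

Given $x$ and $d$ with $x\pm d\in X$, show the menu $(x,\ x-d\sin\theta_J,\ x+d\sin\theta_J)$. Let $Y$ equal $0$, $1$ or $-1$ when the first, second or third position is selected. Set
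$$Z_N(x,d)=N(-1)^{J+1}Y.$$

**Lemma 6.** Let Assumptions 1–3 hold, and let $f$ be differentiable at $x$. With expectations conditional on the past,
$$\big|\tau\,\mathbb E Z_N(x,d)-\alpha\langle\nabla f(x),d\rangle\big|\le N D_f(x,d)+3N\tau\,\mathbb E\Big|\frac{2\langle\nabla F(x),d\rangle}{\tau}\Big|^N, \tag{5}$$
where $\alpha=\mathbb E\frac2{2+e^\Delta}\in[\alpha_0,1]$ and $\alpha_0=\frac23e^{-B}$.

The proof is in Appendix A.1. The last term is negligible for steps of length $\tau/(4G)$ and logarithmic $N$. The other error term involves only the curvature of the average, because convex losses cannot cancel one another's curvature.

## 4 Choice of parameters and complexity bounds

Let $0<\varepsilon\le GR$, and put
$$L=\log(2nGR/\varepsilon),\qquad N=\lceil C_0L\rceil,\qquad M=nN,\qquad\rho=M^{-19},$$
where $C_0$ is a sufficiently large constant. The theorems are stated in the original units. In the methods and proofs we rescale to $G=R=1$, which divides $\tau$ and $\varepsilon$ by $GR$.

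Both methods begin with a change of variables. It makes smoothing at a radius as large as $\rho$ harmless, without increasing the Lipschitz constant.

**Lemma 7.** Let $G=R=1$. A preliminary stage returns, with probability at least $9/10$, an invertible matrix $A$ with $\|A\|\le1$ and a compact convex set $K$ of diameter at most $3$ such that:

- $A(K+\rho\mathbb B)\subset X$;
- for some $y'\in K$, we have $f(Ay)\le f^*+\varepsilon/M$ on $y'+\rho\mathbb B$.

Its cost is as follows.

(a) Under Assumption 1, with $\Delta=0$ and $\varepsilon$ sufficiently small in terms of $n,\tau,m,k$, it uses at most $C\varepsilon^{-2-2/r}$ users.

(b) Under Assumptions 1–3, it uses at most $C(1+\tau)^2\varepsilon^{-2}$ users, each of whom answers one menu from Section 3.2.

The proof is in Appendix A.2. In the new variables, both methods start at any $y^1\in K$ and run
$$y^{t+1}=\Pi_K\Big(y^t-\frac{3}{\bar Z\sqrt T}\,Z_ts_t\Big),\qquad t=1,\dots,T. \tag{6}$$
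Here $s_t$ is uniform on the unit sphere, $Z_t$ is obtained from a new user, and $\bar Z$ is a bound on $|Z_t|$. A point $y$ is shown to the user as $Ay$. The output is $\hat x=A\bar y$, where $\bar y=\frac1T\sum_ty^t$.

### 4.1 Non-convex users

Take $Z_t=Z(y^t-hs_t,\ y^t+hs_t)$ from Lemma 4, with $h=c\,\tau\sqrt n\,\varepsilon^{1/r}$.

**Theorem 8.** Fix $m\ge2$ and $k\ge1$, and let $\Delta=0$. Let $T^*(\varepsilon)$ be the least number of users with which accuracy $\varepsilon$ can be reached under Assumption 1. There is $\varepsilon_0>0$, depending on $n,G,R,\tau,m,k$, such that for $\varepsilon\le\varepsilon_0$,
$$c\,n^{1-1/r}\Big(\frac{GR}\varepsilon\Big)^{2+2/r}\le T^*(\varepsilon)\le C\,n\Big(\frac{GR}\varepsilon\Big)^{2+2/r}.$$
The constants $c,C$ depend only on $m$ and $k$.

The upper bound is proved in Appendix A.3 and the lower bound in Appendix A.4. The lower bound allows arbitrary adaptive menus. Thus menus with more than two distinct points cannot improve the exponent, and the temperature does not affect it.

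### 4.2 Convex users

Draw $\zeta_t\sim\mathcal N(0,I)$ and take
$$Z_t=Z_N\big(y^t+M^{-20}\zeta_t,\ hs_t\big),\qquad h=\min\Big\{M^{-44},\ \frac\tau4\sqrt{n/N}\Big\}.$$
If $\|\zeta_t\|>M/2$, ask nothing and put $Z_t=0$.

**Theorem 9.** Let Assumptions 1–3 hold, with $\tau>0$ and $0<\varepsilon\le GR$.

(a) With one symmetric three-point menu per user, the method reaches accuracy $\varepsilon$ with at most
$$C\,\frac{nG^2R^2L^3+(nL)^{90}\tau^2}{\varepsilon^2}$$
users, where $C$ depends only on $B$.

(b) For any fixed $m,k$ and $\varepsilon\le GR/(32\sqrt n)$, every method needs at least $c\,n(GR+\tau)^2/\varepsilon^2$ users, even when $\Delta=0$.

The proofs are in Appendices A.3 and A.4. For fixed $n$, the bounds agree in $G,R,\tau,\varepsilon$ up to logarithms. If $\tau\le GR\,(nL)^{-45}$, they agree in all parameters up to a factor $CL^3$. The exponent $90$ has not been optimized, and we make no claim of practical efficiency.

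## 5 Table of the resulting rates

| Users | Menu size $m$ | Menus per user $k$ | $r$ | Optimal number of users |
|---|---|---|---|---|
| Non-convex | 2 | 1 or 2 | 2 | $\Theta(\varepsilon^{-3})$ |
| Non-convex | 2 | 3 or 4 | 4 | $\Theta(\varepsilon^{-5/2})$ |
| Non-convex | 3 | 1 | 4 | $\Theta(\varepsilon^{-5/2})$ |
| Non-convex | 3 | 2 | 6 | $\Theta(\varepsilon^{-7/3})$ |
| Non-convex | 4 | 1 | 6 | $\Theta(\varepsilon^{-7/3})$ |
| Non-convex | 5 | 1 | 10 | $\Theta(\varepsilon^{-11/5})$ |
| Convex | 3 | 1 | – | $\tilde\Theta(\varepsilon^{-2})$ |

Table 1: Rates as $\varepsilon\to0$, for a convex average loss and fixed $n,G,R,\tau$.

Formula (3) gives $r$ by a finite rational computation, although we have no closed form for all $m$ when $k$ is odd. The factor $n^{1/r}$ between the bounds of Theorem 8 remains open. So does the correct power of $n$ in front of $\tau^2$ in Theorem 9.

### 5.1 Why the oracle has to make errors

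Consider the rule of Anonymous (n.d.) with $\Delta=0$, applied by each user to their own loss. Shown $x$ and $x\pm d$ in $X$, the user finds the best point $y$ exactly, with ties resolved in favor of $x$. The user returns $y$ with probability $(1+e^{(F(y)-F(x))/\tau})^{-1}$ and returns $x$ otherwise.

**Proposition 10.** Suppose that each user answers one such query. For $\varepsilon\le\min\{GR,\tau\}/16$, no method reaches accuracy $\varepsilon$ under Assumptions 1 and 2 with a finite number of users.

The proof is in Appendix A.5. Under this rule, an almost indifferent user still expresses a definite preference half of the time, and can therefore offset a user who cares. Under (2), a user's influence vanishes as their loss flattens.

## References

A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *NeurIPS*, 2011.

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

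Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under review, n.d.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 30(4), 2020.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

Y. Cherapanamjeri, C. Daskalakis, G. Farina, and S. Mohammadpour. Learning correlated reward models: Statistical barriers and opportunities. Preprint, 2025.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 61(5), 2015.

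A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

J. Fox, K. Kim, S. Ryan, and P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 166(2), 2012.

P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.

W. Kumagai. Regret analysis for continuous dueling bandit. *NeurIPS*, 2017.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 26(2), 1990.

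P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Dtsch. Math.-Ver.*, 23, 1914.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. *ICML*, 2021.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18, 2017.

## A Appendix

Throughout, $G=R=1$. We take $C_0$ so large that $N$ exceeds the fixed constants that occur below and $2^{-N}\le\varepsilon M^{-3}$.

### A.1 Proofs for Section 3

**Proof of Lemma 4.** Put $z=e^u-1$ and $g_u(q)=z/(1+qz)$. Then
$$\int_0^1g_u(q)\,dq=u,\qquad\partial_q^jg_u=(-1)^jj!\,g_u^{j+1},\qquad g_u(q)=\sum_{i\ge0}(-q)^iz^{i+1}\quad(|z|<1). \tag{7}$$

For a smooth function $g$, take the polynomial of degree less than $k|Q|$ that matches $g,\dots,g^{(k-1)}$ on $Q$. Let $\mathcal L(g)$ be its integral over $[0,1]$. This is a fixed linear combination of the matched values.

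If $g$ is a polynomial of degree less than $r$, it differs from its interpolant by a multiple of $W$ of degree less than $r$. Hence $\mathcal L(g)=\int_0^1g$ by (3). By (7), the function $\psi(u)=\mathcal L(g_u)$ therefore satisfies
$$\psi(u)=\sum_{p\in Q}\sum_{j=1}^kw_{p,j}\,g_u(p)^j,\qquad\psi(u)=u+O(|u|^{r+1})\quad(u\to0),$$
with fixed weights $w_{p,j}$.

Let $p=a/d$. In a menu with $a$ copies of $x$ and $d-a$ copies of $y$, a copy of $x$ is selected with probability
$$\frac{pe^u}{pe^u+1-p}=p+p(1-p)g_u(p).$$
Draw $(p,j)$ uniformly and show this menu $j$ times. Let $I_1,\dots,I_j$ indicate whether a copy of $x$ was selected, and set
$$Z=k|Q|\,w_{p,j}\prod_{i=1}^j\frac{I_i-p}{p(1-p)}.$$
Then $|Z|\le C$ and $\mathbb E[Z\mid F]=\psi(u)$. Since $\psi$ is bounded, the estimate $|\psi(u)-u|\le C|u|^{r+1}$ extends to all real $u$. □

**Proof of Lemma 5.** Clearly $r\ge\deg W=k|Q|$. For even $k$ we have $W\ge0$, so equality holds.

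Let $k$ be odd. The set $Q$ is symmetric about $1/2$ and contains $1/2$. Thus $W(1-q)=-W(q)$, so $\int_0^1W=0$ and $r\ge k|Q|+1$.

The polynomial $q^{\ell-1-k|Q|}W(q)$ is monic of degree $\ell-1$. The denominators of its coefficients are prime to $\ell$, because $\ell>|Q|+1\ge m$. Its integral is therefore $1/\ell$ plus a rational number with denominator prime to $\ell$. This is nonzero, so $r\le\ell-1$.

For $m=2,\dots,9$, the numbers $|Q|+2$ are the primes $3,5,7,11,13,19,23,29$, which gives the listed values. For $m=2$ and odd $k$, use the polynomial $(q-\frac12)^{k+1}$. □

**Proof of Lemma 6.** One-sided derivatives pass through the expectation by bounded convergence. The gap between the right and left partial derivatives of $F$ at $x$ is nonnegative and has mean zero. Hence $F$ is almost surely differentiable at $x$, and $\mathbb E\nabla F(x)=\nabla f(x)$.

Fix $F$, $\Delta$ and $v=\sin\theta_J$. Put
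$$z=\frac{\langle\nabla F(x),d\rangle}\tau,\qquad u_+=\frac{F(x+vd)-F(x)}\tau,\qquad u_-=\frac{F(x)-F(x-vd)}\tau.$$
The conditional mean of $Y$ is
$$\Psi(u_+,u_-)=\frac{e^{u_-}-e^{-u_+}}{e^\Delta+e^{u_-}+e^{-u_+}}.$$
Both partial derivatives of $\Psi$ are bounded by $1$. Convexity gives $u_-\le vz\le u_+$ and $u_+-u_-\le D_F(x,d)/\tau$. Thus
$$|\Psi(u_+,u_-)-\psi(vz)|\le\frac{D_F(x,d)}\tau,\qquad\text{where }\psi(w)=\frac{2\sinh w}{e^\Delta+2\cosh w}.$$

For complex $|w|\le1$ we have $\operatorname{Re}\cosh w\ge\cos1>1/2$, so $|\psi(w)|\le3$. The Taylor coefficients of $\psi$ are therefore at most $3$ in modulus, whatever the value of $\Delta$.

If $|z|\le1/2$, the degree-$N$ Taylor polynomial of $v\mapsto\psi(vz)$ has error at most $3|z|^N$ on $[-1,1]$. By (4),
$$\Big|N\,\mathbb E_J\big[(-1)^{J+1}\psi(z\sin\theta_J)\big]-\psi'(0)z\Big|\le3N|2z|^N.$$
If $|z|>1/2$, the same bound holds because the left side is at most $N+|z|$.

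Now average over the independent variables $F$ and $\Delta$, using $\mathbb ED_F=D_f$ and $\psi'(0)=2/(2+e^\Delta)$. This gives (5). Finally, $\psi'(0)\ge\frac23e^{-|\Delta|}$, so Jensen's inequality gives $\alpha\ge\alpha_0$. □

### A.2 Proof of Lemma 7

We combine shallow-cut rounding with finite differences at a random point, an idea of Lee et al. (2018). We use the following fact (Grötschel et al., 1988, Section 3.3). For a unit vector $w$, the set $\{y\in\mathbb B:\langle w,y\rangle\le1/(2n)\}$ lies in an explicit ellipsoid of volume at most $e^{-c/n}\operatorname{vol}\mathbb B$, with an absolute constant $c>0$.

Steps 1–3 find a point $x_1$ and a positive definite matrix $A_1$ such that
$$x_1+A_1\mathbb B\subset\{x\in X:f(x)\le f^*+M^{16}\varepsilon\},\qquad x^*\in x_1+M^2A_1\mathbb B. \tag{8}$$
If $M^{16}\varepsilon\ge2$, take $x_1=0$ and $A_1=I$. Otherwise, put
$$\eta=M^3\varepsilon,\qquad\lambda=M^{14}\varepsilon,\qquad\sigma=M^{-9}.$$

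**Step 1: a subroutine.** Suppose that $f$ is differentiable at $x$ and that $x\pm d_i\in X$ for $i=1,\dots,n$. In particular, $\|d_i\|\le1$. We compute numbers $z_i$ such that, with probability at least $1-M^{-4}$ and for some $\alpha\in[\alpha_0,1]$,
$$|z_i-\alpha\langle\nabla f(x),d_i\rangle|\le ND_f(x,d_i)+\eta\qquad\text{for all }i. \tag{9}$$

*Case (a).* Cut the segment $[x,x+d_i]$ into $J_1=\lceil C\eta^{-1/r}/\tau\rceil$ equal pieces. Apply Lemma 4 to the ends of a uniformly chosen piece, and multiply the result by $J_1\tau$.

As an estimate of $f(x+d_i)-f(x)$, this has bias $O((J_1\tau)^{-r})$, which is at most $\eta/2$ when the constant in $J_1$ is large. For small $\varepsilon$ we have $\tau\le\eta^{-1/r}$, so the estimate is bounded by $C\eta^{-1/r}$. Also, $f(x+d_i)-f(x)$ is within $D_f(x,d_i)$ of $\langle\nabla f(x),d_i\rangle$.

Average $\lceil M\eta^{-2-2/r}\rceil$ copies for each $i$. Hoeffding's inequality gives (9) with $\alpha=1$ and failure probability at most $2ne^{-cM}\le M^{-4}$.

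*Case (b).* Put $\theta=\min\{1,\tau/4\}$ and take $\lceil M^3(1+\tau)^2/\eta^2\rceil$ users. For each user, draw a uniform index $i_t$. Let $z_i$ be the average of
$$\frac{n\tau}\theta\,\mathbb 1_{i_t=i}\,Z_N(x,\theta d_{i_t}).$$
By Lemma 6, the conditional mean of this term is within $ND_f(x,d_i)+12N2^{-N}$ of $\alpha_t\langle\nabla f(x),d_i\rangle$, where $\alpha_t$ does not depend on $i$. We have $12N2^{-N}\le\eta/2$, and the term is bounded by $M(\tau+4)$. Azuma's inequality gives (9), with $\alpha$ the average of the $\alpha_t$ and failure probability at most $2ne^{-cM}$.

**Step 2: one iteration.** We maintain an ellipsoid $x_0+A_0\mathbb B$, initially $X$, that contains
$$S=\{x\in X:f(x)\le f^*+\lambda\}.$$
Use the coordinates $x=x_0+A_0y$, and write $\phi(y)=f(x_0+A_0y)$ and $\beta=1/(10n)$.

If one of the points $y=\pm2\beta e_j$ corresponds to a point outside $X$, separate it from $X$. This gives a cut $\langle w,y\rangle\le2\beta\le1/(2n)$ that keeps $S$.

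Otherwise, the set $\{\|y\|_1\le2\beta\}$ is mapped into $X$, and $|\partial_i\phi|\le\|A_0e_i\|\le5n$. Draw $\zeta$ uniformly from $[-\beta/(2n),\beta/(2n)]^n$. At each of the $2n$ test points $y=\zeta\pm\beta e_j$, run Step 1 with $d_i=\sigma A_0e_i$, and put $\hat g=z/\sigma$. Almost surely, $g=\nabla\phi(y)$ and the other derivatives used below exist.

Let $\chi(v)=\operatorname{sign}(v)\log(1+|v|/\lambda)$. Along the $i$-th coordinate, $\chi(\partial_i\phi)$ is monotone, with variation at most $2\log(1+5n/\lambda)\le N$. Integrating over $\zeta_i$ gives
$$\mathbb E\big[\chi(\partial_i\phi(y+\sigma e_i))-\chi(\partial_i\phi(y-\sigma e_i))\big]\le20n^2N\sigma.$$
By Markov's inequality, this difference is at most $M^{-3}$, except with probability $20n^2NM^{-6}$.

We allow at most $M^2$ iterations. A union bound shows that all these events and all instances of (9) hold, except with probability $40/N^3+1/M\le1/10$. Assume from now on that they hold.

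Put $\delta_i=\partial_i\phi(y+\sigma e_i)-\partial_i\phi(y-\sigma e_i)$. Since $\chi'(v)=1/(\lambda+|v|)$, we have $\delta_i/(\lambda+|g_i|+\delta_i)\le M^{-3}$. Hence
$$D_\phi(y,\sigma e_i)\le\sigma\delta_i\le2\sigma M^{-3}(\lambda+|g_i|).$$
Since $\eta/\sigma=\lambda/M^2$, inequality (9) gives $\|\hat g-\alpha g\|\le2M^{-2}\|g\|+\lambda$. As $\alpha\ge\alpha_0$ and $N$ is large, it follows that
$$\|\hat g-\alpha g\|\le\frac{\|\hat g\|}{49n}+2\lambda. \tag{10}$$

Suppose that $\|\hat g\|>M\lambda$ at some test point $y$. Then (10) is at most $\|\hat g\|/(20n)$. Any $\tilde y$ that represents a point of $S$ satisfies $\langle g,\tilde y-y\rangle\le\lambda$ and $\|\tilde y-y\|\le2$. With $w=\hat g/\|\hat g\|$,
$$\langle w,\tilde y\rangle\le\|y\|+\frac1M+\frac1{10n}\le\frac1{2n}.$$
So we again have a cut that keeps $S$. If there is no such test point, we stop.

**Step 3: termination.** The set $S$ contains the image of $X$ under the homothety with center $x^*$ and ratio $\lambda/2$. Hence there are at most $Cn^2\log(2/\lambda)<M^2$ cuts, and the procedure stops.

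At that moment, (10) gives $\|g\|\le2M\lambda/\alpha_0$ at every test point. Since $x^*$ lies in the ellipsoid,
$$\phi(y)-f^*\le2\|g\|\le M^2\lambda=M^{16}\varepsilon$$
at each of them. Their convex hull contains $\zeta+(\beta/\sqrt n)\mathbb B$. The image of this ball, written as $x_1+A_1\mathbb B$, satisfies (8).

Step 1 is called at most $M^3$ times. Since $\eta=M^3\varepsilon$, the total cost is as claimed in both cases.

**Step 4: the change of variables.** Obtain $A$ from $M^2A_1$ by replacing all eigenvalues above $1$ with $1$. Define
$$K=\{y:\ Ay\in x_1+M^2A_1\mathbb B,\ \ A(y+\rho\mathbb B)\subset X\}.$$
If $v$ is a difference of two points of $AK$, then
$$\|A^{-1}v\|^2\le\|v\|^2+\|(M^2A_1)^{-1}v\|^2\le8.$$
So the diameter of $K$ is at most $3$.

Put $x'=(1-M^{-17})x^*+M^{-17}x_1$. By (8) and convexity, the set $x'+M^{-17}A_1\mathbb B$ lies in $X$, and $f\le f^*+\varepsilon/M$ on it. This set contains $x'+\rho A\mathbb B$, so $y'=A^{-1}x'$ has the required properties. □

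### A.3 Upper bounds

Condition on the success of Lemma 7, and write $F,f$ for the compositions with $A$. They remain $1$-Lipschitz. Expanding $\|y^{t+1}-y'\|^2$ in (6) and summing gives
$$\frac1T\sum_{t=1}^TZ_t\langle s_t,w_t\rangle\le\frac{3\bar Z}{\sqrt T},\qquad\text{where }w_t=y^t-y',\quad\|w_t\|\le3. \tag{11}$$
It suffices to prove $\mathbb Ef(\bar y)-f^*\le\varepsilon/10$. Markov's inequality then bounds the total failure probability by $1/5$. Below, $\mathbb E_t$ denotes expectation given the past.

**Proof of the upper bound in Theorem 8.** Write $h=a\tau\sqrt n$ with $a=c\varepsilon^{1/r}$. For small $\varepsilon$ we have $h\le\rho$, because $1/\rho$ grows only polylogarithmically in $1/\varepsilon$.

Let $f_h(y)$ be the average of $f$ over $y+h\mathbb B$. On $K$, it is convex and at least $f$. Also $f_h(y')\le f^*+\varepsilon/M$. By the smoothing identity of Flaxman et al. (2005),
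$$\nabla f_h(y)=\frac{n\tau}{2h}\,\mathbb E[u(s)s],\qquad u(s)=\frac{F(y+hs)-F(y-hs)}\tau.$$

For each $F$, the function $u$ is odd and $(2h/\tau)$-Lipschitz. Concentration on the sphere therefore gives $\mathbb E|u|^{2r+2}\le Ca^{2r+2}$. Moreover, $\mathbb E_t\langle s_t,w_t\rangle^2\le9/n$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\Big|\frac{n\tau}{2h}\mathbb E_t[Z_t\langle s_t,w_t\rangle]-\langle\nabla f_h(y^t),w_t\rangle\Big|\le C\,\frac{n\tau}h\,\frac{a^{r+1}}{\sqrt n}=Ca^r.$$
Convexity and (11) now give
$$\mathbb Ef(\bar y)-f^*\le\frac\varepsilon M+Ca^r+\frac{C\sqrt n}{a\sqrt T}.$$
Choose the constant in $a$ small, and then $T=\lceil Cn\varepsilon^{-2-2/r}\rceil$ with $C$ large. Adding the cost from Lemma 7(a) completes the proof. □

**Proof of Theorem 9(a).** Let $\tilde f(y)=\mathbb Ef(y+M^{-20}\zeta)$. This function is convex, and $\tilde f\ge f\ge f^*$ on $K$.

Fix $y\in K$ and put $\phi(\zeta)=f(y+M^{-20}\zeta)-f^*$. Then $\phi\ge0$ for $\|\zeta\|\le M$, and $|\phi|\le2+\|\zeta\|$ everywhere. The Gaussian bound $\mathbb P(\|\zeta\|>v)\le e^{-v^2/8}$, valid for $v\ge2\sqrt n$, gives
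$$\mathbb E\big[(2+\|\zeta\|)\big(1+\|\zeta\|^2e^{\|\zeta\|/M}\big)\mathbb 1_{\|\zeta\|>M/2}\big]\le2^{-N}. \tag{12}$$
In particular, $\tilde f(y')\le f^*+2\varepsilon/M$.

*The curvature term.* Fix a unit vector $s$ and put $v=M^{20}hs$, so that $\|v\|\le1/M$. Shifting the Gaussian density gives
$$\mathbb ED_f(y+M^{-20}\zeta,hs)=\mathbb E\Big[\phi(\zeta)\big(2e^{-\|v\|^2/2}\cosh\langle\zeta,v\rangle-2\big)\Big].$$
The second factor is at most $\|v\|^2(1+\|\zeta\|^2e^{\|\zeta\|/M})$ in modulus. Splitting at $\|\zeta\|=M$ and using (12), we get
$$\mathbb ED_f(y+M^{-20}\zeta,hs)\le CM^{42}h^2\big(\tilde f(y)-f^*+\varepsilon\big). \tag{13}$$

*The extrapolation term.* For $\|g\|\le1$, $p\ge2$ and uniform $s$, we have $(\mathbb E|\langle g,s\rangle|^p)^{1/p}\le\sqrt{p/n}$. By the choice of $h$,
$$\frac\tau h\,\mathbb E\Big|\frac{2h\langle g,s\rangle}\tau\Big|^N\le2\,\mathbb E\Big|\frac{2h\langle g,s\rangle}\tau\Big|^{N-1}\le4\cdot2^{-N}. \tag{14}$$

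*One iteration.* Apply (5) at $x=y^t+M^{-20}\zeta_t$ with $d=hs_t$. Multiply by $(n/h)\langle s_t,w_t\rangle$ and average over $s_t$ and $\zeta_t$.

Since $\mathbb Es_ts_t^\top=I/n$, the main term is $\alpha_t\langle\nabla\tilde f(y^t),w_t\rangle$. The skipped queries change it by at most $3\cdot2^{-N}$. By (13) and (14), the two error terms contribute at most
$$ChM^{43}\big(\tilde f(y^t)-f^*+\varepsilon\big)\qquad\text{and}\qquad36M2^{-N}.$$
Since $h\le M^{-44}$, convexity of $\tilde f$ gives
$$\begin{aligned}\frac{n\tau}h\mathbb E_t[Z_t\langle s_t,w_t\rangle]&\ge\alpha_t\big(\tilde f(y^t)-\tilde f(y')\big)-\frac CM\big(\tilde f(y^t)-f^*+\varepsilon\big)\\&\ge\frac{\alpha_0}2\big(\tilde f(y^t)-f^*\big)-\frac{C\varepsilon}M.\end{aligned}$$
Here $C$ does not depend on $C_0$. By (11) with $\bar Z=N$,
$$\mathbb Ef(\bar y)-f^*\le\frac{C\varepsilon}M+\frac{CM\tau}{h\sqrt T}.$$
Thus $T=\lceil C(M\tau/(h\varepsilon))^2\rceil\le C(nN^3+M^{90}\tau^2)/\varepsilon^2$ iterations suffice. This bound also covers the cost from Lemma 7(b). □

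### A.4 Lower bounds

A *record* is a list of at most $k$ menus together with an answer to each. Its probability for a given user is the product of the corresponding probabilities (2), with $\Delta=0$. Its probability for a population is the average over users. We first reduce the problem to one dimension by Assouad's argument.

**Lemma 11.** Let $\mathcal P_\pm$ be populations of $1$-Lipschitz functions on $\mathbb R$ whose means are affine on $[-1,1]$, with slopes $\pm\gamma$. Suppose that the probabilities of every record under $\mathcal P_+$ and $\mathcal P_-$ differ by at most $\vartheta$. Then reaching accuracy $\varepsilon\le\gamma/(32\sqrt n)$ in dimension $n$ needs at least $cn^2/\vartheta^2$ users. If $\mathcal P_\pm$ consist of convex functions, this holds under Assumption 2 as well.

**Proof.** For $\omega\in\{\pm1\}^n$, define a population as follows. With probability $1/2$, let $F=0$. Otherwise choose $i$ uniformly and let $F(x)=F_1(x_i)$ with $F_1\sim\mathcal P_{\omega_i}$. On $X$, the mean is $\gamma\langle\omega,x\rangle/(2n)$ up to a constant.

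Call coordinate $i$ wrong if $\omega_i\hat x_i\ge0$. If at least $n/8$ coordinates are wrong, the error is at least
$$\frac{\gamma\,(1-\sqrt{7/8})}{2\sqrt n}>\frac\gamma{32\sqrt n}.$$
A method that reaches accuracy $\varepsilon$ therefore has at most $11n/32$ wrong coordinates in expectation.

Let $\mathrm{TV}$ be the largest total variation distance between the runs on two sign vectors that differ in one coordinate. Averaged over $\omega$, the expected number of wrong coordinates is at least $\frac n2(1-\mathrm{TV})$. Hence $\mathrm{TV}\ge5/16$.

Given the past and the method's random seed, the next user produces one of at most $m^k$ records. Each has probability at least $m^{-k}/2$, because of the users with $F=0$. Changing one sign changes this probability by at most $\vartheta/(2n)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, each user contributes at most $m^{2k}\vartheta^2/n^2$. The chain rule and Pinsker's inequality give $Tm^{2k}\vartheta^2/n^2\ge2(5/16)^2$. □

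**Proof of Theorem 9(b).** Put $\gamma=32\sqrt n\,\varepsilon\le1$. Under $\mathcal P_\pm$, let the loss be $x$ with probability $(1\pm\gamma)/2$ and $-x$ otherwise.

The probability of a record is a $C$-Lipschitz function of the values of $F/\tau$ at its points. For the losses $x$ and $-x$, it therefore differs by at most $\min\{1,C/\tau\}$. Apply Lemma 11 with $\vartheta=C\gamma/(1+\tau)$. □

For Theorem 8 we build losses from small steps whose mean height is almost invisible to every record. With $z=e^u-1$, let
$$\mathcal V=\operatorname{span}\{1,\ g_u(p)^j:\ p\in Q,\ 1\le j\le k\}=\Big\{\frac{P(z)}{\prod_{p\in Q}(1+pz)^k}:\ \deg P\le k|Q|\Big\},$$
viewed as a space of functions of $u$. The equality is the partial fraction decomposition.

Suppose that $F/\tau$ takes only the values $0$ and $u$ at the points of a record. Each factor in its probability is then constant, or equals $1/(d(1+pz))$ or $(1+z)/(d(1+pz))$ for some $p\in Q$. There are at most $k$ factors. Hence **the probability of such a record belongs to $\mathcal V$**.

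For a smooth function $g$, let $[g]$ denote the largest supremum on $[-1,1]$ of $|g|,|g'|,\dots,|g^{(r+3)}|$.

**Lemma 12.** There is $c_0>0$ with the following property. For each $a\in(0,1]$, there is a finitely supported signed measure $\nu$ on $[-a,a]$ with total variation at most $1/2$, total mass $0$, and $\int u\,d\nu=c_0a^{r+1}$, such that
$$\Big|\int g\,d\nu\Big|\le Ca^{r+1}[g]\ \ \text{for smooth }g,\qquad\Big|\int g\,d\nu\Big|\le Ca^{r+3}[g]\ \ \text{for }g\in\mathcal V.$$

**Proof.** We claim that no $g\in\mathcal V$ satisfies $g(u)=u+O(u^{r+2})$. Such a $g$ vanishes at $0$. By (7), it therefore equals $\mathcal L'(g_u)$, where $\mathcal L'$ is a linear combination of derivatives of order less than $k$ at points of $Q$. Comparing powers of $z$ gives $\mathcal L'(q^i)=\int_0^1q^i\,dq$ for all $i\le r$. But $\mathcal L'$ vanishes on multiples of $W$, which contradicts (3).

Since $\mathcal V$ contains the constants, it follows that $g''(0)=\dots=g^{(r+1)}(0)=0$ forces $g'(0)=0$ on $\mathcal V$. By linear algebra, there are numbers $\kappa_1=1,\kappa_2,\dots,\kappa_{r+1}$ with
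$$\sum_{j=1}^{r+1}\kappa_jg^{(j)}(0)=0\qquad\text{for all }g\in\mathcal V.$$

By solving Vandermonde systems, fix finitely supported signed measures $\nu_j$ on $[-1,1]$ with $\int u^i\,d\nu_j=j!\,\mathbb 1_{i=j}$ for $0\le i\le r+2$. Define $\nu$ by
$$\int g\,d\nu=c_0\sum_{j=1}^{r+1}\kappa_ja^{r+1-j}\int g(au)\,d\nu_j(u).$$
Its mass and first moment are as stated, and its total variation is at most $1/2$ for small $c_0$. Taylor's formula gives
$$\int g\,d\nu=c_0a^{r+1}\sum_{j=1}^{r+1}\kappa_jg^{(j)}(0)+O(a^{r+3}[g]),$$
which proves both bounds. □

**Proof of the lower bound in Theorem 8.** Split $[-1,1]$ into $J$ equal windows and put $a=2/(J\tau)$, with $J$ so large that $a\le1$. Let $S_j$ be $0$ to the left of window $j$, $1$ to its right, and linear on it.

Take $\nu$ from Lemma 12. Since its total variation is at most $1/2$, there is a symmetric probability measure $\mu\ge|\nu|$ on $[-a,a]$. For $\theta\in\{1/2,1\}$, let $\mathcal Q_\pm(\theta)$ be the law of
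$$F=\tau\sum_{j=1}^Jb_jS_j,\qquad b_j\text{ independent with law }(1-\theta)\delta_0+\theta(\mu\pm\nu).$$
These functions are $1$-Lipschitz. Their mean is affine on $[-1,1]$, with slope $\pm\theta c_0a^r$.

Fix a record. Its probability is a function $p(V)$ of the vector $V$ of values of $F/\tau$ at its at most $mk$ points. Every derivative of $p$ of fixed order is bounded by a constant. We have $V=\sum_jb_jv_j$, where $v_j$ lists the values of $S_j$ at those points.

Let $p_\pm(\theta)$ be the probability of the record under $\mathcal Q_\pm(\theta)$. Changing the laws of the $b_j$ one at a time gives
$$p_+(\theta)-p_-(\theta)=2\theta\sum_{j=1}^J\mathbb E\,\Gamma_j(V_j),\qquad\Gamma_j(V)=\int p(V+uv_j)\,d\nu(u). \tag{15}$$
Here $V_j=\sum_{i\ne j}b_iv_i$, where $b_i$ has the law with sign $+$ for $i<j$ and with sign $-$ for $i>j$. By Lemma 12, $\Gamma_j$ and its derivatives up to order three are bounded by $Ca^{r+1}$.

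*Values at zero.* For all but at most $mk$ windows, no point of the record lies in the interior of the window. For such a window, $v_j$ has entries $0$ and $1$, so $u\mapsto p(uv_j)$ belongs to $\mathcal V$. Hence
$$\sum_j|\Gamma_j(0)|\le Ca^{r+1}+CJa^{r+3}.$$

*Fluctuations.* Let $\sigma^2=\int u^2\,d\mu$. For fixed $\tau$ and small $a$ we have $Ja^2\le1$. The first moment of $\nu$ is $c_0a^{r+1}$ and its second moment is $O(a^{r+1})$. Independence and Hoeffding's inequality therefore give
$$\mathbb EV_j=O(Ja^{r+1}),\qquad\mathbb EV_jV_j^\top=\theta\sigma^2\sum_{i\ne j}v_iv_i^\top+O(Ja^{r+1}),\qquad\mathbb E\|V_j\|^3\le C(Ja^2)^{3/2}.$$
Expand each $\Gamma_j$ in (15) to second order. We obtain
$$\big|p_+(\theta)-p_-(\theta)-\theta^2\Xi\big|\le Ca^{r+1}\big(1+Ja^2+J^2a^{r+1}+J^{5/2}a^3\big),$$
where $\Xi=\sigma^2\sum_j\sum_{i\ne j}v_i^\top\nabla^2\Gamma_j(0)v_i$ does not depend on $\theta$. Since $J=2/(a\tau)$ and $r\ge2$, the bracket is at most $2$ once $a$ is small in terms of $\tau$.

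*Cancelling $\Xi$.* Take the mixtures
$$\mathcal P_\pm=\tfrac45\mathcal Q_\pm(1/2)+\tfrac15\mathcal Q_\mp(1).$$
In the difference of their record probabilities, the coefficient of $\Xi$ is $\frac45\cdot\frac14-\frac15=0$. So every record has probabilities differing by at most $\vartheta=Ca^{r+1}$. The mean slopes are $\pm\gamma$, with $\gamma=c_0a^r/5$.

Choose the largest $J$ for which $\gamma\ge32\sqrt n\,\varepsilon$. For small $\varepsilon$, this gives $a\le C(\sqrt n\,\varepsilon)^{1/r}$, and $a$ is as small as required above. Lemma 11 yields
$$T\ge cn^2a^{-2r-2}\ge c\,n^{1-1/r}\varepsilon^{-2-2/r}.\qquad\square$$

### A.5 Proof of Proposition 10

All losses will depend only on the first coordinate. A query then reduces to three numbers $x-v,\ x,\ x+v$ in $[-1,1]$. If $v=0$, the answer carries no information, so let $v>0$. Put
$$\kappa=\frac{\min\{1,\tau\}}4,\qquad b(v)=\frac1{1+e^{-v/\tau}}-\frac1{1+e^{-v/(2\tau)}},\qquad l_\pm(v)=\frac v2\pm\frac{2\kappa}{1-2\kappa}\,b(v).$$
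Then $l_\pm(0)=0$. Since $|b'|\le1/(4\tau)$, we also have $l_\pm'\in[1/4,3/4]$.

Choose $\Lambda>4\max_\pm\max_{[0,8]}|l_\pm''|$. Define $\Theta_\pm$ by
$$\Theta_\pm(l_\pm(v))=\Theta_\pm(l_\pm(v)-v)=e^{\Lambda v}\qquad(0\le v\le8),$$
and extend it linearly beyond this range. The absolute slopes of its two branches are $\Lambda e^{\Lambda v}/l_\pm'$ and $\Lambda e^{\Lambda v}/(1-l_\pm')$. Both increase with $v$, so $\Theta_\pm$ is convex and Lipschitz. Moreover, $\Theta_\pm(y)-\Theta_\pm(y-v)$ has the sign of $y-l_\pm(v)$.

Define two populations.

- Population $+$ has the losses $x$ and $-x/2$, each with probability $\kappa$.
- Population $-$ has the losses $x/2$ and $-x$, each with probability $\kappa$.
- In population $\pm$, all remaining users have the loss $\eta\,\Theta_\pm(x-U)$, with $U$ uniform on $[-1,1]$ and $\eta>0$ small.

All these losses are convex and $1$-Lipschitz. Constants in $O(\eta)$ below may depend on $\tau$.

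A user of the last kind has best point $x-v$ with probability $(1+x-l_\pm(v))/2$, and best point $x+v$ with probability $(1-x-v+l_\pm(v))/2$. In either case, the user moves with probability $1/2+O(\eta)$. The probabilities of a move to the left in the two populations therefore differ by
$$\kappa b(v)-\frac{1-2\kappa}4\big(l_+(v)-l_-(v)\big)+O(\eta)=O(\eta).$$
For a move to the right, both main terms change sign, so the difference is again $O(\eta)$. These bounds are uniform in the query. Runs with $T$ users are thus within total variation distance $O(T\eta)$, which is less than $1/2$ for small $\eta$.

On $X$, the average losses are $\pm\kappa x/2+O(\eta)$. At any point, their two optimality gaps sum to $\kappa-O(\eta)$. Since $\varepsilon\le\kappa/4$, no output is $\varepsilon$-optimal for both when $\eta$ is small. Hence the method cannot succeed with probability $3/4$ on both populations. □
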